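# On deepest surrogate cuts for subspaces: norm convergence can fail, even with complete memory

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the surrogate method that projects the current iterate, without relaxation, on the intersection of the halfspace cuts generated by finitely many closed subspaces of a Hilbert space. For subspaces the short-step method always converges in norm. We show that the deepest cut need not. Without memory, it converges in norm for two subspaces, but for three it may converge weakly while keeping almost all of its initial error. Storing cuts does not remove the failure. It occurs for four subspaces when all cuts are kept forever, or are kept in a sliding or periodically restarted window. It occurs for three when the previous surrogate is retained and cuts are discarded according to any prescribed schedule that eventually drops each of them, oldest first. In finite dimensions, the deepest cut with a window of fixed or unlimited length can be slower than the short-step method by an arbitrarily large factor.

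**Keywords**

Surrogate inequalities, deepest cuts, successive projections, norm convergence, closed subspaces.

## 1 INTRODUCTION

Let $C_1,\dots,C_N$ be closed linear subspaces of a real Hilbert space $\mathcal H$. We consider the linear case of the convex feasibility problem:

$$\text{find a point of } C:=\textstyle\bigcap_{i=1}^N C_i. \tag{1}$$

Projecting the current iterate on $C_i$ yields a halfspace containing $C_i$, called a *cut*. Surrogate methods (Pierra, 1984; Kiwiel, 1995) combine the cuts into one inequality and project on it. Kiwiel and Lopuch (1996) established weak convergence of these long-step methods, and norm convergence under bounded regularity; see also (Bargetz et al., 2019). Their one-step estimates favour long steps over the short steps of Bauschke and Borwein (1996). The best estimate belongs to the *deepest* surrogate, which projects on the intersection of the cuts. One can go deeper still by storing earlier cuts (Pang, 2015) or aggregating them (Kiwiel, 1996).

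For subspaces, short steps need no regularity: cyclic projections converge in norm (Halperin, 1962), and so do averaged projections. Bauschke et al. (2003) and Pang (2014) give sufficient conditions under which certain accelerations keep this property. Does the deepest cut keep it? If not, how much memory restores it?

We show that the deepest cut can lose norm convergence for three subspaces, and that for four it can do so even if no cut is ever discarded. The classical counterexamples have other causes. Hundal (2004) uses a convex cone. Kopecká and Müller (2014) and Kopecká and Paszkiewicz (2017) use three subspaces visited in a very irregular order. Here all sets are linear, all are used at every iteration, and the step has no free parameter.

From those papers we take the slow rotation of a vector through infinitely many dimensions, and from the last two the use of widely separated scales. Prescribing the behaviour of a method first and constructing the operators afterwards is in the spirit of Greenbaum et al. (1996). Our main tool is Theorem 10, which produces three subspaces with prescribed cuts by arranging two families of scales in nearly opposite orders.

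The algorithm and the results are stated in §2. Subspaces are constructed in §3 and trajectories in §4. They are combined in §5, and §6 gives cases in which norm convergence survives.

We write $P_D$ for the projector on $D$, $Q_i=I-P_{C_i}$, and $\rightharpoonup$ for weak convergence. A sequence $\{y_j\}$ is *minimal* if no term lies in the closed span of the others; equivalently, it has a biorthogonal sequence. Coefficient sequences $c=(c_j)$ are finitely supported. We shall use the following standard optimality condition.

**Lemma 1** *Let $K=\{z:\langle a,z\rangle\le0\ \forall a\in\mathcal A\}$ with $\mathcal A$ finite. Then $y=P_Kx$ iff $y\in K$ and $x-y$ is a nonnegative combination of those $a\in\mathcal A$ for which $\langle a,y\rangle=0$.*

## 2 THE ALGORITHM AND THE MAIN RESULTS

**Algorithm 2**

*Step 0 (Initiation).* Choose $x^0\in\mathcal H$ and a *memory schedule*, i.e., a nondecreasing sequence of integers with $0\le\mu_n\le n$. Put $n=0$.

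*Step 1 (Cuts).* For $i=1,\dots,N$, let $a^{in}=Q_ix^n$ and $H_i^n=\{x:\langle a^{in},x\rangle\le0\}$.

*Step 2 (Outer approximation).* In the *plain* version, let
$$K^n=\textstyle\bigcap_{l=\mu_n}^n\bigcap_{i=1}^N H_i^l .$$
In the *aggregate* version, intersect this set with $\hat H^{n-1}$ if $n\ge1$.

*Step 3 (Projection).* Put $x^{n+1}=P_{K^n}x^n$ and $\hat H^n=\{x:\langle x^n-x^{n+1},x\rangle\le0\}$.

*Step 4.* Replace $n$ by $n+1$ and return to Step 1.

In the *equality variant*, all halfspaces are replaced by their bounding hyperplanes.

**Remark 3** By Lemma 1, $\hat H^n$ is the deepest surrogate of the available inequalities. The plain version with $\mu_n=n$ is Algorithm 2 of Kiwiel and Lopuch (1996) with exact projections, full working sets, unit relaxation and the weights of their problem (10). Its equality variant moves to the circumcenter of $x^n$ and its reflections in the $C_i$ (Bauschke et al., 2020).

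In all versions, $\|x^n\|^2-\|x^{n+1}\|^2=\|x^n-x^{n+1}\|^2\ge\max_i\|Q_ix^n\|^2$ and $x^n-x^0\perp C$. Hence $x^n\rightharpoonup P_Cx^0$.

**Definition 4** The memory is *complete* if $\mu_n=0$ for all $n$. A *sliding window* of length $m\in\{1,2,\dots,\infty\}$ has $\mu_n=\max\{0,n-m+1\}$. A schedule is *steady* if $\mu_n\to\infty$ and either $\mu_n-\mu_{n-1}\le1$ for all $n$, or $\mu_n=\mu_{n-1}$ for infinitely many $n$.

Finite sliding windows are steady, and so are periodic restarts. A schedule with $\mu_n\to\infty$ that is not steady agrees with a sliding window for all large $n$.

**Theorem 5** *Let $\epsilon\in(0,1)$. In each of the following cases there are $N$ closed subspaces of $\ell_2$ with $C=\{0\}$ and a unit vector $x^0$ such that Algorithm 2 gives*
$$x^n\rightharpoonup0\quad\text{and}\quad\|x^n\|\ge1-\epsilon\ \text{ for all } n.$$

- (i) *The plain version without memory ($\mu_n=n$), with $N=3$.*
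- (ii) *Either version with complete memory, with $N=4$.*
- (iii) *The aggregate version with any schedule such that $\mu_n\to\infty$, with $N=3$.*
- (iv) *The plain version with any steady schedule, with $N=4$.*

*In cases* (i), (iii) *and* (iv), *the equality variant generates the same sequence.*

Thus bounded regularity cannot be dropped from Theorems 26, 27 and 31 of Kiwiel and Lopuch (1996), even for subspaces. The effect is also visible in finite dimensions. Let $\tilde x^k=(\frac1N\sum_iP_{C_i})^kx^0$ denote the short-step iterates.

**Corollary 6** *Fix $\epsilon\in(0,1)$ and consider the plain version with a sliding window of length $m\le\infty$. There is a constant $c$ with the following property. For every $n\ge1$ there are at most four subspaces of a Euclidean space of dimension at most $4(n+1)$, with $C=\{0\}$, and a unit vector $x^0$ such that*
$$\|x^n\|\ge1-\epsilon,\qquad\text{whereas}\qquad\|\tilde x^k\|\le c/\sqrt k\ \text{ for all }k\ge1.$$

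The next result marks the limits of Theorem 5.

**Proposition 7** *The iterates converge in norm to $P_Cx^0$ in each of the following cases.*

- (i) *Algorithm 2 is run in the equality variant with complete memory.*
- (ii) *$x^{n+1}$ is the projection of $x^n$ on $\{x:\langle\sum_i\lambda_i^na^{in},x\rangle\le0\}$, where $\lambda^n\ge0$ and, for a fixed $\kappa$, whenever $r_n:=\max_i\|a^{in}\|>0$,*
$$0<r_n\textstyle\sum_i\lambda_i^n\|a^{in}\|\le\kappa\sum_i\lambda_i^n\|a^{in}\|^2. \tag{2}$$
- (iii) *$N=2$ and Algorithm 2 is run in the plain version without memory.*

By (iii), the number three in Theorem 5(i) is the least possible. The weights $\lambda_i^n\propto\|a^{in}\|^\gamma$, $\gamma\ge0$, satisfy (2) with $\kappa=N$. So of the two weight rules in Remark 3 of Kiwiel and Lopuch (1996), the simple one always converges in norm on subspaces (with full working sets and unit relaxation), and the optimal one does not.

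## 3 SUBSPACES WITH PRESCRIBED CUTS

We use the dilation of Halmos (1950). Let $0\le B\le I$ act on a Hilbert space $H$, identified with $H\oplus\{0\}$. Let $\Pi_\pm(B)$ be the projector of $H\oplus H$ on the range of the isometry $x\mapsto(B^{1/2}x,\pm(I-B)^{1/2}x)$. For $x,x'\in H$,

$$\langle\Pi_\pm(B)x,x'\rangle=\langle Bx,x'\rangle,\qquad \tfrac12\big(\Pi_+(B)+\Pi_-(B)\big)x=Bx. \tag{3}$$

Moreover, $\operatorname{ran}B^{1/2}\subset\operatorname{ran}\Pi_+(B)+\operatorname{ran}\Pi_-(B)$.

**Lemma 8** *Let $\{y_j\}_{j\ge0}$ be minimal in $H$. There are $\nu_j>0$ with the following property. If $F$ is a symmetric matrix with $0\le c^TFc\le\sum\nu_jc_j^2$ for all $c$, then some orthogonal projector $Q$ on $H\oplus H$ has $\langle Qy_l,y_j\rangle=F_{lj}$ for all $l,j$.*

*Proof.* Let $\delta_j$ be the distance from $y_j$ to the span of the other terms, and let $\nu_j=2^{-j-1}\delta_j^2$. Since $|c_j|\delta_j\le\|\sum c_ly_l\|$, we have $\sum\nu_jc_j^2\le\|\sum c_jy_j\|^2$. So $F$ defines an operator $0\le B\le I$ on the closed span of the $y_j$. Extend it by zero and take $Q=\Pi_+(B)$. ∎

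The next lemma is the usual construction of Krein's positive extension.

**Lemma 9** *Let $y_j,b_j\in H$. Suppose that $G_{lj}=\langle y_l,b_j\rangle$ is symmetric and $\|\sum c_jb_j\|^2\le\frac12c^TGc$ for all $c$. Then there is an operator $0\le A_0\le\frac12I$ with $A_0y_j=b_j$ for all $j$.*

*Proof.* Let $E$ be the Hilbert space generated by vectors $e_j$ with Gram matrix $G$. The formula $Je_j=b_j$ defines $J:E\to H$ with $\|J\|^2\le\frac12$. Since $\langle J^*y_l,e_j\rangle=G_{lj}$, we have $J^*y_l=e_l$. Take $A_0=JJ^*$. ∎

**Theorem 10** *Let $\{y_j\}_{j\ge0}$ be minimal in $H_0$, let $g_j\in H_0$, and put $M_{lj}=\langle y_l,g_j\rangle$. Suppose that, for each $j$, $M_{jj}>0$ and $M_{lj}=0$ for all large $l$. Then there are orthogonal projectors $Q_1,Q_2,Q_3$ on $\mathcal H=H_0^4\supset H_0$ such that:*

- (a) *each $g_j$ is a combination of $Q_1y_j,Q_2y_j,Q_3y_j$ with positive coefficients;*
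- (b) *if $M_{lj}=M_{jl}=0$, then $\langle Q_iy_l,y_j\rangle=0$ for $i=1,2,3$;*
- (c) *if $M_{lj}=M_{jl}<0$, then $\langle Q_iy_l,y_j\rangle<0$ for $i=1,2,3$;*
- (d) *if $y_0$ is orthogonal to all but finitely many $y_j$, then $y_0\in\sum_i\operatorname{ran}Q_i$.*

*Proof. Two orders.* Cut the nonnegative integers into consecutive finite intervals $S_0,S_1,\dots$, chosen recursively so that $M_{jl}=0$ whenever $l\in S_q$ and $j\in S_{q'}$ with $q'\ge q+2$. Define two enumerations:

- $\prec_1$ lists $S_0,S_2,S_1,S_4,S_3,\dots$, each interval in increasing order;
- $\prec_2$ lists $S_1,S_0,S_3,S_2,\dots$, each interval in decreasing order.

In both, every index has finitely many predecessors. They disagree on every pair from the same or from adjacent intervals, and give the natural order on all other pairs. Hence

$$l\prec_1j\ \text{ and }\ l\prec_2j\quad\Longrightarrow\quad M_{jl}=0. \tag{4}$$

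*Splitting the matrix.* We find $s_j,t_j>0$ and symmetric matrices $F,G$ such that

$$M_{lj}=s_jF_{lj}+t_jG_{lj}\quad\text{for all } l,j. \tag{5}$$

On the diagonal, put $F_{jj}=M_{jj}/(2s_j)$ and $G_{jj}=M_{jj}/(2t_j)$. For $l\prec_2j$, the two equations for the pair $\{l,j\}$ are solved by

$$F_{lj}=\frac{t_jM_{jl}-t_lM_{lj}}{s_lt_j-s_jt_l},\qquad G_{lj}=\frac{s_lM_{lj}-s_jM_{jl}}{s_lt_j-s_jt_l}. \tag{6}$$

Let $\epsilon_{lj}=2^{-l-j-2}$, and take $\nu_j$ from Lemma 8. First choose the $s_l$ successively in the order $\prec_1$, so large that $\frac32F_{ll}\le\nu_l$ and

$$s_l>s_j,\qquad |M_{jl}|/s_l\le\tfrac12\epsilon_{lj}\sqrt{F_{ll}F_{jj}}\qquad\text{for all } j\prec_1l. \tag{7}$$

This is possible because the two sides of the last inequality are of order $s_l^{-1}$ and $s_l^{-1/2}$.

Next choose the $t_j$ successively in the order $\prec_2$. Fix $l\prec_2j$ and let $t_j\to\infty$. Then $G_{lj}=O(t_j^{-1})$, while $\sqrt{G_{ll}G_{jj}}$ is of order $t_j^{-1/2}$. Also $F_{lj}\to M_{jl}/s_l$. This limit is zero by (4) if $l\prec_1j$, and is bounded by (7) otherwise. So for $t_j$ large enough and all $l\prec_2j$, we have $t_j>t_l$, the denominator in (6) is positive, and

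$$|F_{lj}|\le\epsilon_{lj}\sqrt{F_{ll}F_{jj}},\qquad|G_{lj}|\le\epsilon_{lj}\sqrt{G_{ll}G_{jj}}.$$

We also require

$$(\|g_j\|+s_j\|y_j\|)^2\le2^{-j-4}t_jM_{jj}. \tag{8}$$

Since $\sum_j\epsilon_{lj}\le\frac12$, it follows that

$$\tfrac12\textstyle\sum F_{jj}c_j^2\le c^TFc\le\tfrac32\sum F_{jj}c_j^2,\qquad c^TGc\ge\tfrac12\sum G_{jj}c_j^2. \tag{9}$$

*The projectors.* By (9) and Lemma 8, there is a projector $Q$ on $H=H_0\oplus H_0$ with $\langle Qy_l,y_j\rangle=F_{lj}$. Put $b_j=(g_j-s_jQy_j)/t_j$. By (5), $\langle y_l,b_j\rangle=G_{lj}$. By (8), $\|b_j\|^2/G_{jj}\le2^{-j-3}$. The Cauchy–Schwarz inequality and (9) give

$$\Big\|\sum c_jb_j\Big\|^2\le\Big(\sum G_{jj}c_j^2\Big)\sum\frac{\|b_j\|^2}{G_{jj}}\le\tfrac12c^TGc.$$

Take $A_0$ from Lemma 9. Let $V$ be the orthogonal complement of $\{y_j\}$ in $H$, and put $A=A_0+\frac12P_V$. Then $0\le A\le I$ and $Ay_j=b_j$. On $\mathcal H=H\oplus H$ define
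$$Q_1=\Pi_+(A),\qquad Q_2=\Pi_-(A),\qquad Q_3=Q\oplus0.$$

By (3), $g_j=\frac12t_j(Q_1+Q_2)y_j+s_jQ_3y_j$, which is (a). Further, $\langle Q_iy_l,y_j\rangle$ equals $G_{lj}$ for $i=1,2$ and $F_{lj}$ for $i=3$. So (b) follows from (6).

For (c), we may assume $l\prec_2j$. Since $M_{jl}\ne0$, (4) gives $j\prec_1l$. Thus $s_l>s_j$ and $t_j>t_l$, and both numerators in (6) are negative.

For (d), by (9) the functional $Qy\mapsto\langle y_0,y\rangle$, $y\in\operatorname{span}\{y_j\}$, is well defined and bounded. So there is $\xi\in\operatorname{ran}Q$ with $y_0-\xi\in V$. Finally, $A\ge\frac12P_V$ implies $V\subset\operatorname{ran}A^{1/2}\subset\operatorname{ran}Q_1+\operatorname{ran}Q_2$. ∎

## 4 TRAJECTORIES

Fix $\epsilon\in(0,1)$. Given $\{y_j\}$, write $d_j=y_j-y_{j+1}$.

**Definition 11** A sequence $\{y_j\}$ in a separable Hilbert space is *admissible* if it is minimal, $\|y_0\|=1$, $y_j\rightharpoonup0$, and for each $j$:

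- $\|y_j\|\ge1-\epsilon$ and $d_j\perp y_{j+1}$;
- $\langle y_l,d_j\rangle=0$ for all large $l$.

For such a sequence, $\langle y_j,d_j\rangle=\|d_j\|^2>0$.

Let $\{e_q\}$ and $\{w_j\}$ be orthonormal systems, orthogonal to each other. Define the unit-speed curve

$$u(q\pi/2+\phi)=e_q\cos\phi+e_{q+1}\sin\phi,\qquad 0\le\phi\le\pi/2,\quad q=0,1,\dots$$

Note that $u(\theta)\perp u(\theta')$ if $|\theta-\theta'|\ge\pi$. We begin with the trajectory for complete memory.

**Lemma 12** *There is an admissible sequence, with $y_0$ orthogonal to all but finitely many $y_j$, such that*
$$\langle y_j,d_l\rangle\le0\le\langle y_l,d_j\rangle\quad\text{for all } l<j. \tag{10}$$

*Proof.* Choose integers $m_q\ge2$ with $\sum\pi^2/(4m_q)\le\epsilon$. Divide the arc from $e_q$ to $e_{q+1}$ into $m_q$ equal parts, and list all division points as $u_0=e_0,u_1,\dots$. Call the points $e_q$ *corners*. Let $\theta_j$ be the angle between $u_j$ and $u_{j+1}$.

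Put $\rho_0=1$ and $\sigma_0=0$. Let $\rho_{j+1}=\rho_j\cos\theta_j$ if $u_{j+1}$ is a corner, and $\rho_{j+1}=\rho_j\cos^2\theta_j$ otherwise. Define
$$\sigma_{j+1}^2=\rho_{j+1}(\rho_j\cos\theta_j-\rho_{j+1}),\qquad y_j=\rho_ju_j+\sigma_jw_j.$$
Then $d_j\perp y_{j+1}$, so $\|y_j\|\le1$. Also $\|y_j\|\ge\rho_j\ge1-\sum\theta_l^2\ge1-\epsilon$. Each $y_j$ is orthogonal to all but finitely many terms, so $y_j\rightharpoonup0$.

If $u_j$ is not a corner, then $\sigma_j\neq0$, and $w_j/\sigma_j$ is biorthogonal to the sequence at $j$. If $u_j=e_q$, such a vector is obtained from $e_q/\rho_j$ by subtracting multiples of finitely many $w_l$ with $\sigma_l\ne0$. So the sequence is minimal.

For fixed $l$, both $\rho_j$ and $\langle u_l,u_j\rangle\ge0$ are nonincreasing in $j\ge l$. This gives the right inequality in (10).

The left one is an equality for $j=l+1$, so let $j\ge l+2$. Project $u_j$ on the plane of the arc that contains $u_l$ and $u_{l+1}$. The result is a nonnegative multiple of a point of that arc, lying at some angle $\phi\ge0$ beyond $u_{l+1}$. Here $\phi\ge\theta_l$ unless $u_{l+1}$ is a corner. We need $\rho_l\cos(\phi+\theta_l)\le\rho_{l+1}\cos\phi$. At a corner, $\phi=0$ and equality holds. Otherwise,
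$$\frac{\cos(\phi+\theta_l)}{\cos\phi}=\cos\theta_l-\tan\phi\sin\theta_l\le\cos\theta_l\,(1-\tan^2\theta_l)\le\cos^2\theta_l.\qquad∎$$

Without memory the orbit is more constrained. If both consecutive projections leave all their cuts active, the symmetry of the $Q_i$ forces $d_j\perp y_{j-1}$, and the steps zigzag with nonincreasing lengths. The next lemma shows that such a sequence can still escape.

**Lemma 13** *There is a minimal sequence $\{Y_r\}$, each term orthogonal to all but finitely many others, with $1\le\|Y_r\|^2\le1+\epsilon$ and*
$$\langle Y_r,Y_{r+1}\rangle=\langle Y_r,Y_{r+2}\rangle=\|Y_{r+1}\|^2\quad\text{for all } r. \tag{11}$$

*Proof.* Let $N_r=1+1/\ln(r+r_0)$, $\Delta_r=N_r-N_{r+1}$ and $h_r=\Delta_r-\Delta_{r+1}$. With $t=r+r_0$, we have $\Delta_r\sim1/(t\ln^2t)$ and $h_r\sim1/(t\ln t)^2$, and $h_r$ is decreasing. So for large $r_0$,
$$N_0\le1+\epsilon,\qquad4\Delta_{r+1}^2\le h_r\le\Delta_{r+1}\le1,\qquad\textstyle\sum\sqrt{h_r}=\infty.$$

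We want $Y_r,Y_{r+1},Y_{r+2}$ to have the Gram matrix
$$\Gamma_r=\begin{pmatrix}N_r&N_{r+1}&N_{r+1}\\N_{r+1}&N_{r+1}&N_{r+2}\\N_{r+1}&N_{r+2}&N_{r+2}\end{pmatrix}.$$
At $(a,b,c)$, with $s=a+b+c$, its quadratic form equals
$$h_ra^2+\Delta_{r+1}b^2+N_{r+2}s^2+2\Delta_{r+1}as\ \ge\ \tfrac12h_r(a^2+b^2+s^2)\ \ge\ \tfrac18h_r(a^2+b^2+c^2).$$

Put $\theta_0=0$, $\theta_{r+1}=\theta_r+\sqrt{h_r}/10$ and $U_{pp'}=\langle u(\theta_p),u(\theta_{p'})\rangle$. For $p,p'\in\{r,r+1,r+2\}$ we have $1-h_r/50\le U_{pp'}\le1$.

Index $\Gamma_r$ by $r,r+1,r+2$. Form $\Gamma_r'$ by subtracting $h_p/100$ from the entry $(p,p)$ and dividing each off-diagonal entry $(p,p')$ by $U_{pp'}$. The absolute changes in any row sum to at most $h_r(\frac1{100}+\frac4{49})<h_r/8$. Hence $\Gamma'_r$ is positive definite.

Consecutive matrices $\Gamma'_r$ agree on their common $2\times2$ block. So we can choose $z_r\in\mathbb R^3$ inductively such that $z_r,z_{r+1},z_{r+2}$ have the Gram matrix $\Gamma_r'$ for every $r$. Put
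$$Y_r=\big(z_r\otimes u(\theta_r),\ \tfrac1{10}\sqrt{h_r}\,w_r\big).$$
Consecutive triples have the Gram matrices $\Gamma_r$, which gives (11). The second components make the sequence minimal. Since $\theta_r\to\infty$, each term is orthogonal to all but finitely many others. ∎

For finite memory we interleave copies of this sequence. Put $\mu_{-1}=0$.

**Lemma 14** *Suppose $\mu_n\to\infty$.*

(i) *There is an admissible sequence with*
$$\langle y_l,d_j\rangle=\begin{cases}\|d_j\|^2&\text{if }\mu_{j-1}\le l\le j,\\0&\text{if } l>j\ge\mu_{l-1}-1.\end{cases} \tag{12}$$

(ii) *If the schedule is steady, there is an admissible sequence with*
$$\langle y_l,d_j\rangle=\begin{cases}\|d_j\|^2&\text{if }\mu_j\le l\le j,\\0&\text{if }\mu_{j-1}\le l<\mu_j,\\0&\text{if } l>j\ge\mu_{l-1}.\end{cases} \tag{13}$$
*For a finite sliding window, $y_0$ is orthogonal to all but finitely many $y_j$.*

*Proof.* A *thread* is an infinite set $\{j_0<j_1<\cdots\}$ of nonnegative integers. Let $T_0,T_1,\dots$ be finitely or countably many threads that cover the nonnegative integers and have distinct first elements. Then each $j$ lies on finitely many of them.

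Let $r_p(j)$ be the number of elements of $T_p$ less than $j$. In an orthogonal sum of copies of the space of Lemma 13, define
$$y_j=\omega\,\big(2^{-p}Y_{r_p(j)}\big)_p,$$
where $\omega$ makes $\|y_0\|=1$. Then $\|y_j\|\ge(1+\epsilon)^{-1/2}\ge1-\epsilon$ and $y_j\rightharpoonup0$.

Only the threads through $j$ contribute to $d_j$. Let $j\in T_p$ and $r=r_p(j)$. This thread contributes
$$\omega^24^{-p}\langle Y_{r_p(l)},Y_r-Y_{r+1}\rangle$$
to $\langle y_l,d_j\rangle$. By Lemma 13, the contribution equals the thread's share of $\|d_j\|^2$ if $r_p(l)=r$. It vanishes if $r_p(l)=r\pm1$, and also for all large $l$.

To see minimality, place in the $p$th copy the sum of the vectors biorthogonal to $Y_0,\dots,Y_r$. After scaling, its inner product with $y_l$ is $1$ for $l\le j$ and $0$ for $l>j$. Differences of such vectors form a biorthogonal sequence. So $\{y_j\}$ is admissible, and it remains to choose the threads.

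(i) Start a thread at every integer, and make it so sparse that $j_r+1<\mu_{j_{r+1}-1}$ for all $r$. Let $j=j_r$. If $\mu_{j-1}\le l\le j$, then $r_p(l)=r$. If $l>j\ge\mu_{l-1}-1$, then $j_{r+1}\ge l$, since otherwise $\mu_{l-1}\ge\mu_{j_{r+1}-1}>j+1$. Thus $r_p(l)=r+1$. This proves (12).

(ii) Call $j$ a *drop time* if $\mu_j>\mu_{j-1}$, and then call $\mu_j-1$ its *predecessor*. Distinct drop times have distinct predecessors. So this relation partitions the nonnegative integers into increasing chains, each starting at a time that is not a drop time.

If $\mu_n-\mu_{n-1}\le1$ for all $n$, every integer is a predecessor, and all chains are infinite. Otherwise there are infinitely many times that are not drop times. In that case we prolong each finite chain indefinitely, each time appending such a time $j$ with $\mu_j$ greater than the last element. The resulting threads have two properties:

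- $j_r<\mu_{j_{r+1}}$ for all $r$;
- if $j_r$ is a drop time, then $r\ge1$ and $j_{r-1}=\mu_{j_r}-1$.

Let $j=j_r$. We check the three cases of (13).

- If $\mu_j\le l\le j$, then $r_p(l)=r$.
- If $\mu_{j-1}\le l<\mu_j$, then $j$ is a drop time and $l\le j_{r-1}$. If $r\ge2$, then also $j_{r-2}<\mu_{j_{r-1}}\le\mu_{j-1}\le l$. So $r_p(l)=r-1$.
- If $l>j\ge\mu_{l-1}$, then $j_{r+1}\ge l$, since otherwise $\mu_{l-1}\ge\mu_{j_{r+1}}>j$. So $r_p(l)=r+1$.

For a window of length $m<\infty$, the threads are the $m$ residue classes modulo $m$. This gives the last assertion. ∎

## 5 FAILURE OF NORM CONVERGENCE

*Proof of Theorem 5.* In each case we take an admissible sequence, choose vectors $g_j$, apply Theorem 10, and put $C_i=\ker Q_i$. We then show by induction that $x^0=y_0$ gives $x^j=y_j$. Note that the cuts of iteration $l<j$ are imposed on $x^j$ exactly when $l\ge\mu_{j-1}$. We call such a pair $l<j$ *linked*.

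*Case* (iii). Use Lemma 14(i). Put $g_0=d_0$ and
$$g_j=d_j-\beta_jd_{j-1},\qquad\beta_j=\|d_j\|^2/\|d_{j-1}\|^2.$$
Then $M_{jj}=\|d_j\|^2>0$, and $M_{lj}=0$ for large $l$. For a linked pair $l<j$, (12) gives
$$M_{lj}=\|d_j\|^2-\beta_j\|d_{j-1}\|^2=0.$$
It also gives $M_{jl}=0$, because $y_j$ is orthogonal to $d_l$ and, if $l\ge1$, to $d_{l-1}$.

By Theorem 10(b), $y_{j+1}$ satisfies all cuts retained at iteration $j$ with equality. By (12), $y_{j+1}\perp d_{j-1}$, so the previous surrogate also holds with equality. By Theorem 10(a), $d_j=g_j+\beta_jd_{j-1}$ is a nonnegative combination of the normals. Lemma 1 gives $x^{j+1}=y_{j+1}$.

*A fourth subspace.* In cases (ii) and (iv), first apply Lemma 8 with $F=\operatorname{diag}(\nu_j)$. This gives a projector $Q_4$ on a larger space such that $y_l^*:=Q_4y_l/\nu_l$ is biorthogonal to $\{y_j\}$. We apply Theorem 10 in that larger space and then extend $Q_4$ by zero. The cut generated by $C_4$ at $y_l$ holds with equality at every other $y_j$.

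*Cases* (iv) *and* (i). Use Lemma 14(ii), and put
$$g_j=d_j-\|d_j\|^2\sum_{l=\mu_j}^{j-1}y_l^*.$$
Again $M_{jj}=\|d_j\|^2$, and $M_{lj}=0$ for large $l$. By (13), $M_{lj}=M_{jl}=0$ for all linked pairs. So $y_{j+1}$ satisfies all retained cuts with equality, and $d_j$ is a nonnegative combination of their normals. Lemma 1 gives $x^{j+1}=y_{j+1}$. If $\mu_j=j$ for all $j$, the sum is empty and $C_4$ can be omitted. This proves (i).

In these three cases all retained constraints hold with equality. Hence the equality variant has the same iterates.

*Case* (ii). Use Lemma 12, and put
$$g_j=d_j-\sum_{l<j}\tau_{lj}y_l^*,\qquad\tau_{lj}=\langle y_l,d_j\rangle-\langle y_j,d_l\rangle\ge0.$$
Then $M_{jj}=\|d_j\|^2$, and for $l<j$,
$$M_{lj}=M_{jl}=\langle y_j,d_l\rangle\le0.$$
This entry vanishes for $j=l+1$, and for all large $j$ when $l$ is fixed.

By Theorem 10(b) and (c), $y_{j+1}$ satisfies every cut generated at $y_0,\dots,y_j$. Equality holds for the cuts generated at $y_j$ and for all cuts from $C_4$. These are the only normals in the representation $d_j=g_j+\sum_l\tau_{lj}y_l^*$, whose coefficients are nonnegative. So $x^{j+1}=y_{j+1}$. The previous surrogate changes nothing, because $\langle y_{j+1},d_{j-1}\rangle\le0$.

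Finally, in all cases $d_j\perp C$ and $y_j\rightharpoonup0$, so $y_j\in C^\perp$. Replace $\mathcal H$ by $C^\perp$ and $C_i$ by $C_i\cap C^\perp$. The iterates are unchanged and the intersection becomes $\{0\}$. The new space is separable and infinite-dimensional, hence isometric to $\ell_2$. ∎

*Proof of Corollary 6.* Take the example constructed above for the given window. By Lemma 12 or Lemma 14(ii), Theorem 10(d) applies. So $y_0=\sum_{i=1}^N\xi_i$ with $\xi_i\in\operatorname{ran}Q_i$. Given $n$, let
$$L_i=\operatorname{span}\{\xi_i,Q_iy_0,\dots,Q_iy_{n-1}\},\qquad Z=\textstyle\sum_iL_i.$$
Then $\dim Z\le4(n+1)$ and $y_0,\dots,y_n\in Z$. The subspaces $Z\cap L_i^\perp$ of $Z$ have intersection $\{0\}$. For $j<n$ we have $P_{L_i}y_j=Q_iy_j$, since $Q_iy_j\in L_i\subset\operatorname{ran}Q_i$. Thus these subspaces generate the same cuts, and $x^n=y_n$.

Put $S=\frac1N\sum_iP_{L_i}$ and $c^2=N\sum_i\|\xi_i\|^2$; this constant does not depend on $n$. By the Cauchy–Schwarz inequality, $|\langle y_0,x\rangle|\le c\|S^{1/2}x\|$ for $x\in Z$. Now $\tilde x^k=(I-S)^ky_0$, and $\lambda(1-\lambda)^{2k}\le1/k$ on $[0,1]$. Therefore
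$$\|\tilde x^k\|^2=\langle y_0,(I-S)^k\tilde x^k\rangle\le c\,\|S^{1/2}(I-S)^k\tilde x^k\|\le c\,k^{-1/2}\|\tilde x^k\|.\qquad∎$$

## 6 WHEN NORM CONVERGENCE SURVIVES

The proof of part (ii) below adapts the argument of Jones (1987) for greedy approximation. Borodin and Kopecká (2023) use that argument for remote projections on symmetric sets.

*Proof of Proposition 7.* (i) The sets $K^n$ are decreasing closed subspaces, so $x^{n+1}=P_{K^n}x^0$ converges in norm. By Remark 3, the limit is $P_Cx^0$.

(ii) We may assume $r_k>0$ for all $k$. Write $d_k=x^k-x^{k+1}=\sum_i\tau_ia^{ik}$, where $\tau$ is a positive multiple of $\lambda^k$. Then
$$\|x^k\|^2-\|x^{k+1}\|^2=\|d_k\|^2=\langle d_k,x^k\rangle=\textstyle\sum_i\tau_i\|a^{ik}\|^2.$$
Since $\langle a^{ik},x^l\rangle=\langle a^{ik},a^{il}\rangle$, condition (2) gives
$$|\langle d_k,x^l\rangle|\le\kappa\|d_k\|^2\quad\text{whenever } r_l\le r_k.$$

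Let $n<m$ and $E=\|x^n\|^2-\|x^m\|^2$. Choose $l\in\{n,\dots,m\}$ with the least $r_l$. Summing the last inequality over $k$, we obtain
$$\|x^n-x^l\|^2=\|x^n\|^2-\|x^l\|^2-2\langle x^n-x^l,x^l\rangle\le(1+2\kappa)E,$$
$$\|x^l-x^m\|^2\le2\langle x^l-x^m,x^l\rangle\le2\kappa E.$$
So $\{x^n\}$ is a Cauchy sequence. By (2) and the triangle inequality, $r_k\le\kappa\|d_k\|\to0$. Hence the limit lies in $C$, and it equals $P_Cx^0$ because $x^n-x^0\perp C$.

(iii) By Lemma 1, $d_n=\tau_1a^{1n}+\tau_2a^{2n}$ with $\tau\ge0$, and $\|d_n\|^2=\sum_i\tau_i\|a^{in}\|^2$. Say $r_n=\|a^{1n}\|>0$. Then $r_n\le\|d_n\|$ and $\tau_2\|a^{2n}\|\le\tau_1\|a^{1n}\|+\|d_n\|$. Hence
$$r_n\textstyle\sum_i\tau_i\|a^{in}\|\le2\tau_1\|a^{1n}\|^2+\|d_n\|^2\le3\|d_n\|^2.$$
Thus (2) holds with $\kappa=3$. ∎

**Remark 15** The proof of (ii) works because the single number $r_n$ orders all iterates. Theorem 10 defeats this argument by making two different residuals order the iterates in opposite ways. A simple safeguard is to take the deepest surrogate of only those current cuts with $\|a^{in}\|\ge\theta r_n$, for a fixed $\theta\in(0,1]$. Then (2) holds with $\kappa=1/\theta$.

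**Remark 16** Our counterexamples use unit relaxation and a schedule fixed in advance. We have not treated other relaxations, rules that discard cuts adaptively, or the schedules not listed in Theorem 5. We do not know the least number of subspaces needed in cases (ii)–(iv).
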